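\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{{\rm Var}}
\def\KL{{\rm KL}}
\DeclareMathOperator{\artanh}{artanh}
\def\Select{\textsc{Select}}
\def\Check{\textsc{Check}}
\def\Screen{\textsc{Screen}}

\title{A Rejection Sampling Approach to Exact Inference\\ on the Maximum Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for the largest of $K$ means are usually asymptotic or conservative. We show that sequential sampling makes them exact when the outputs lie in a known bounded interval. We construct an estimator whose error has one explicit law, the same for all output distributions on that interval, with or without ties. The estimator is therefore unbiased, and its confidence intervals and $p$-values are exact. If the best system is unique, exactness costs nothing to first order. As the error scale $s$ tends to zero, the standardized error law tends to the normal, and the expected sample size is $(\sigma^2+o(1))/s^2$, where $\sigma^2$ is the variance of the best system. The other systems receive $O(\log(1/s))$ samples on average. At a tie the procedure stops almost surely, but its expected sample size is infinite when the tied outputs have positive variance. We prove that this is unavoidable, and we determine the cost of a near tie up to logarithmic factors when the variances are bounded away from zero.
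\end{abstract}

\section{Introduction}

A coherent risk measure with finitely many scenarios is a maximum of means. So is the effect of the best treatment in a clinical trial, and so is the worst-case performance of a simulation model over a list of input models. In each case one wants an estimate without bias and a confidence interval (CI) with the stated coverage. One also wants to spend few samples on systems that do not attain the maximum.

Zhang et al.\ (2024) achieved these goals asymptotically. They allocate $n$ samples by an upper confidence bound policy and report the average of the most sampled system, the largest-size average (LSA). For sub-Gaussian outputs with a unique best system, they bound its bias and prove a central limit theorem (CLT) with variance $\sigma_{k^*}^2/n$, where $k^*$ is the best system. Their CIs and their test against a control rest on this CLT. The CLT does not cover ties, and it does not tell the user how large $n$ must be. The recent analysis of Wang et al.\ (2026) shows that under ties the bias of a bandit sample mean can be comparable to its standard error, up to logarithmic factors.

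For one normal population, Stein (1945) solved the corresponding problem exactly. With a random sample size, he obtained an error with a prescribed distribution, whatever the mean and variance. For the maximum mean, the known finite-sample guarantees are inequalities. These include the fixed-width CIs of Chen and Dudewicz (1976) and Lesnevski et al.\ (2007), the confidence sequences of Kaufmann and Koolen (2021), the fixed-confidence procedure of Osogami et al.\ (2025), and the mean squared error (MSE) bounds of Nguyen et al.\ (2025). Randomized multilevel methods can remove the bias (Rhee and Glynn 2015; Blanchet and Glynn 2015; Zhou et al.\ 2023), but their error law still depends on the unknown distributions.

There are two reasons to doubt that Stein's result has an analogue here. First, the maximum is not differentiable. With a fixed sample size it has no unbiased estimator (Blumenthal and Cohen 1968; van Hasselt 2013), and near a tie it has no regular estimator even asymptotically (Hirano and Porter 2012). Second, the output distributions are unknown. For one bounded mean, Romano and Wolf (2000) gave CIs that are asymptotically efficient but conservative. Huber (2017) gave an estimator with an exactly known relative error law, but it rounds outputs to coin flips, so its cost does not adapt to their variance.

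We show that the analogue exists for bounded outputs, and that it is as efficient as the CLT suggests. Our contributions are as follows.
\begin{itemize}
\item For outputs in $[0,1]$, we construct a sequential estimator whose error law is explicit and does not depend on $K$ or on the output distributions (Theorem \ref{thm:exact}). Ties are allowed. This gives zero bias, exact CIs at every level, and a test with an exactly known power function.
\item If the best system is unique, the MSE times the expected sample size converges to $\sigma_{k^*}^2$ as the error scale tends to zero (Theorems \ref{thm:cost} and \ref{thm:lower}). The same constant is obtained by averaging the best system when it is known in advance. To our knowledge, this combination of an exact error law with efficiency is new even for $K=1$.
\item We identify the price of exactness. At error scale $s$, a rival at a small distance $\Delta<s$ from the maximum needs at least of order $1/(s\Delta)$ samples on average if its variance is bounded below. Our procedure attains this up to logarithmic factors. Even one nontrivial exact confidence bound forces an infinite expected sample size at some tie (Theorem \ref{thm:onesided}).
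\item Leaving cost aside, any bounded parameter that can be estimated to every prescribed accuracy can also be estimated with an exact error law (Theorem \ref{thm:general}).
\end{itemize}

The construction belongs to the theory of Bernoulli factories, which turn coins with unknown probabilities into new coins (Keane and O'Brien 1994; Nacu and Peres 2005). We borrow the Poisson estimator (Beskos et al.\ 2006), rejection sampling with such coins (Dughmi et al.\ 2017), Huber's Poisson clock, and successive elimination (Even-Dar et al.\ 2006). Three further devices do the main work. Signed weights cancel the failures of an ordinary estimator exactly. Random walk excursions turn bounded outputs into coins with asymptotically no loss of information. Finally, cheap tests let us skip expensive corrections most of the time without changing the output law.

Section \ref{sec:problem} formulates the problem, and Section \ref{sec:approach} describes the procedure. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendix.

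\section{Problem and Backgrounds}\label{sec:problem}

There are $K\ge1$ independent systems. System $k$ produces independent outputs $X_{k,1},X_{k,2},\ldots$ with unknown distribution $P_k$, mean $\mu_k$ and variance $\sigma_k^2$. Write $P=(P_1,\ldots,P_K)$. Except in Theorem \ref{thm:general}, we assume the following.

\begin{assumption}\label{ass:bounded}
Every $P_k$ is supported on $[0,1]$.
\end{assumption}

Some quantitative restriction on the tails is needed for any finite-sample inference on a mean (Bahadur and Savage 1956). Let $\mu^*=\max_k\mu_k$, fix a maximizer $k^*$, and put $\Delta_k=\mu^*-\mu_k$. Let $\Delta=\min_{k\ne k^*}\Delta_k$, with $\Delta=1$ if $K=1$. The next assumption is used only where it is stated.

\begin{assumption}\label{ass:unique}
$\Delta>0$.
\end{assumption}

A \emph{procedure} chooses systems one at a time, using past outputs and auxiliary randomness. It must stop almost surely under every $P$, and it returns a number $M$. Let $T_k$ be the number of samples taken from system $k$, and let $N=\sum_kT_k$. Only samples count as cost; arithmetic and auxiliary random numbers are free.

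\begin{definition}
A procedure is \emph{exact} with error law $G$ if $M-\mu^*$ has law $G$ under every $P$.
\end{definition}

The user chooses an error scale $s\in(0,1/3]$. Put
\[
\ell=\log(1/s),\quad \eta=1/\ell,\quad w=\eta s,\quad r=\lceil1/s\rceil,\quad \lambda=s\sqrt{2r},\quad \beta=s^{1/3}.
\]
Our error law is that of $s\xi_s$, where
\begin{equation}\label{eq:xi}
\xi_s=\sqrt{r/2}\,\log(\Gamma/\Gamma')+\eta\zeta .
\end{equation}
Here $\Gamma$ and $\Gamma'$ are Gamma$(r,1)$ variables, $\zeta$ has density $(2/\pi)(1+y^2)^{-2}$, and the three are independent. The variable $\xi_s$ is symmetric, and $\Var\,\zeta=1$. As $s\to0$, we have $\xi_s\Rightarrow N(0,1)$ and $\Var\,\xi_s\to1$.

Let $f$ be the density of $s\xi_s$, and let $H_x(u)=\log f(x-u)$. Throughout, $C$ denotes universal constants that may change from line to line. For all real $x,u,u'$,
\begin{equation}\label{eq:H}
|H_x(u)-H_x(u')|\le4\log\Bigl(1+\frac{|u-u'|}{w}\Bigr),\qquad
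|H_x^{(j)}(u)|\le Cw^{-j}\quad(1\le j\le6).
\end{equation}
Indeed, the density $g$ of $w\zeta$ satisfies $g(y+d)\le(1+|d|/w)^4g(y)$ and $|g^{(j)}|\le Cw^{-j}g$. Both inequalities pass to $f$, which is a mixture of translates of $g$.

\section{A Rejection Sampling Approach}\label{sec:approach}

An attempt of the procedure selects a system and generates a proposal $x$. The proposal has exactly the desired shape, but its center $\tilde\mu$ differs from $\mu^*$. We accept it with probability proportional to $f(x-\mu^*)/f(x-\tilde\mu)$. Neither $\mu^*$ nor $\tilde\mu$ is known, so the acceptance event must itself be simulated from samples.

In this section $s\le s_0$, where $s_0$ is a small universal constant. A simpler version, given in the proof of Theorem \ref{thm:exact}, covers $s_0<s\le1/3$. Every call of a subroutine uses fresh samples.

\subsection{Selecting a System}

We use three subroutines, with $0<\delta\le1/2$.
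\begin{itemize}
\item $\Select(\delta)$ starts with all systems and runs rounds $j=1,\ldots,\lceil\log_2(2/\delta)\rceil$, stopping early if only one system remains. In round $j$ it averages $\lceil4^j\log(2K^2\delta^{-10})\rceil$ new samples from each remaining system. It discards those whose average is more than $2\cdot2^{-j}$ below the largest. It returns a remaining system with the largest last average.
\item $\Check(k,\delta)$ runs $I=\Select(\delta)$ and passes if $I=k$. Otherwise it averages $\lceil20\delta^{-2}\log(1/\delta)\rceil$ differences $X_I-X_k$, and passes if the average is at most $2\delta$.
\item $\Screen(k)$ compares $k$ with each $i\ne k$ separately. It adds up at most $\lceil w^{-2}\rceil$ differences $X_i-X_k$, and dismisses $i$ as soon as the sum of the first $t$ is at most $-4\sqrt{t\log(t+1)}$. It \emph{clears} $k$ if every $i\ne k$ is dismissed.
\end{itemize}

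\subsection{The Proposal}\label{sec:proposal}

Given a system $k$, take a pilot sample of size $\lceil s^{-19/10}\rceil$. Let $c$ be its mean, and let $\hat v$ be $\eta^2$ plus the variance of its empirical distribution. Thus $\eta^2\le\hat v\le1$. Put $A=\hat v/\lambda$ and $m=A/\lambda$. The rest of this section is conditional on $(k,c,\hat v)$.

An \emph{excursion} runs the walk $S_t=\sum_{i\le t}(X_{k,i}-c+\eta\epsilon_i)$, where the $\epsilon_i$ are independent fair signs. It stops at
\[
\tau=\min\{t:|S_t|\ge A-3\}\wedge\lfloor\ell^2m\rfloor ,
\]
so that $|S_\tau|\le A-1$. It then draws a sign $Y_1\in\{-1,1\}$ with conditional mean $S_\tau/A$, and records $Y_2=(\tau/m-1)/\ell^2\in[-1,1]$. Let $b=\E Y_1$ and $e=\E Y_2$. Then $|b|\le1-1/A$, and Wald's identity $\E S_\tau=(\mu_k-c)\E\tau$ gives
\begin{equation}\label{eq:wald}
\mu_k=c+\frac{\lambda b}{1+\ell^2e}.
\end{equation}

Mark the points of a unit-rate Poisson process with the signs of independent excursions. Let $G_+$ and $G_-$ be the times of the $r$th positive and the $r$th negative mark. The proposal is
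\begin{equation}\label{eq:proposal}
x=c+\frac\lambda2\log(G_-/G_+)+w\zeta .
\end{equation}
The two marked processes are independent Poisson processes with rates $(1\pm b)/2$. Hence $\log(G_-/G_+)$ is distributed as $2\artanh b+\log(\Gamma/\Gamma')$. It follows that
\begin{equation}\label{eq:center}
x\text{ has density }f(x-\tilde\mu),\qquad\text{where }\tilde\mu=c+\lambda\artanh b.
\end{equation}
A good pilot makes $b$ and $e$ small. By \eqref{eq:wald}, $\tilde\mu-\mu_k$ is then of second order in $(b,e)$, which makes it cheap to correct.

\subsection{The Acceptance Step}

Fix a smooth $\rho:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $[-1,1]$. Put $\chi=\rho(b/\beta)\rho(e/\beta)$. We split $H_x(\mu^*)-H_x(\tilde\mu)$ into four terms:
\begin{align*}
y_1(x)&=\rho\bigl(\tfrac{\Delta_k}{2w}\bigr)\,[H_x(\mu^*)-H_x(\mu_k)],&
y_2(x)&=\bigl(1-\rho\bigl(\tfrac{\Delta_k}{2w}\bigr)\bigr)[H_x(\mu^*)-H_x(\mu_k)],\\
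y_3(x)&=(1-\chi)\,[H_x(\mu_k)-H_x(\tilde\mu)],&
y_4(x)&=\chi\,[H_x(\mu_k)-H_x(\tilde\mu)].
\end{align*}
The last term is always small. The first three correct a slightly wrong selection, a badly wrong selection and a bad pilot. Each of the three has an \emph{alarm}, a random test that does not involve $x$.
\begin{enumerate}
\item Alarm 1 rings if $\Screen(k)$ does not clear $k$.
\item Alarm 2 runs $\Screen(k)$. If $k$ is not cleared, it runs $\Check(k,w/4)$ and rings if the check fails.
\item Alarm 3 averages $(Y_1,Y_2)$ over $\lceil s^{-3/4}\rceil$ excursions. It rings if either coordinate exceeds $\beta/4$ in absolute value.
\end{enumerate}

Let $\gamma_i$ be the probability that alarm $i$ rings. Proposition \ref{prop:pieces} and Lemma \ref{lem:coins} provide four coins with success probabilities
\begin{equation}\label{eq:coins}
(1-\gamma_i/2)^{n_i}\exp(y_i(x))\quad(i=1,2,3),\qquad \exp(y_4(x)-B_4).
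\end{equation}
The numbers $n_1\le C$, $n_2,n_3\le C\ell$ and $B_4=Cs^{1/6}\ell^3$ depend only on $s$.

\bigskip\hrule\medskip
\noindent\textbf{Algorithm 1: Exact Estimation of the Maximum Mean}
\begin{enumerate}
\item \textbf{Selection}: Let $k=\Select(w/4)$, and compute $(c,\hat v)$ from a pilot sample of system $k$.
\item \textbf{Proposal}: Generate $x$ by \eqref{eq:proposal}.
\item \textbf{Acceptance}: Flip the four coins \eqref{eq:coins} independently. If all succeed, return $M=x$. Otherwise start a new attempt at Step 1.
\end{enumerate}
\hrule\bigskip

\subsection{Confidence Intervals and Hypothesis Testing}

Let $F_s$ be the distribution function of $\xi_s$, and let $q_\alpha=F_s^{-1}(\alpha)$. Theorem \ref{thm:exact} shows that $(M-\mu^*)/s$ has distribution $F_s$ under every $P$. The interval
\[
\bigl[M-sq_{1-\alpha/2},\ M+sq_{1-\alpha/2}\bigr]
\]
therefore has a width fixed in advance, and misses $\mu^*$ on each side with probability exactly $\alpha/2$.

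Zhang et al.\ (2024) compare treatments with a control of known mean $\mu_0$ through a single hypothesis. With $\mu^*$ the largest treatment mean, this hypothesis is $\mu^*\le\mu_0$. The $p$-value $1-F_s((M-\mu_0)/s)$ is exactly uniform whenever $\mu^*=\mu_0$. This includes the case in which all treatments equal the control. The level-$\alpha$ test has power
\[
1-F_s\bigl(q_{1-\alpha}-(\mu^*-\mu_0)/s\bigr),
\]
whatever the number of treatments and their distributions.

\section{Theoretical Analysis}\label{sec:theory}

A \emph{$B$-estimator} of a quantity $y$ is a subroutine that stops almost surely and returns a value in $[-B,B]$ with mean $y$. Sampling costs will be expressed through
\[
\kappa(\delta)=\log(K/\delta)\sum_{k\ne k^*}(\delta+\Delta_k)^{-2},\qquad
R(\delta)=\delta^{-2}+\sum_{j\ge0}2^{-j}\kappa(2^{-j}\delta).
\]
On $(0,1/2]$, $\kappa$ is nonincreasing and $\kappa(\delta/2)\le C\kappa(\delta)$. The quantity $R(\delta)$ is finite exactly when Assumption \ref{ass:unique} holds.

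\subsection{Exactness}

The following proposition is proved in Section \ref{app:pieces}.

\begin{proposition}\label{prop:pieces}
Suppose that Assumption \ref{ass:bounded} holds and $s\le s_0$. For every $(k,c,\hat v,x)$ there are $B_i$-estimators of $y_i(x)$, with
\[
B_1=C,\qquad B_2=B_3=C\ell,\qquad B_4=Cs^{1/6}\ell^3 .
\]
The first two use at most $CR(w)$ samples on average. The last two sample only system $k$, at most $C\ell^4s^{-3}$ and $C\ell^4s^{-2}$ times on average, respectively. Moreover, for each $i\le3$, either $\gamma_i\ge1/2$ or $y_i(x)=0$ for all $x$.
\end{proposition}

\begin{theorem}\label{thm:exact}
For every $K\ge1$ and $s\in(0,1/3]$ there is a procedure such that $M-\mu^*$ has the law of $s\xi_s$ under every $P$ satisfying Assumption \ref{ass:bounded}.
\end{theorem}

\begin{proof}
For $s\le s_0$, use Algorithm 1. Condition on $(k,c,\hat v)$ in one attempt. By \eqref{eq:coins}, a proposal $x$ is accepted with probability
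\begin{equation}\label{eq:a}
a\,\frac{f(x-\mu^*)}{f(x-\tilde\mu)},\qquad a=\exp(-B_4)\prod_{i=1}^3(1-\gamma_i/2)^{n_i}>0 .
\end{equation}
The factor $a$ does not depend on $x$. By \eqref{eq:center}, the attempt returns a value in a set $D$ with unconditional probability $\E[a]\int_Df(x-\mu^*)\,dx$. Attempts are independent and identically distributed, and each ends almost surely. So the algorithm stops almost surely, and $M$ has density $f(x-\mu^*)$.

For $s>s_0$, propose $x$ from the density $f$. By \eqref{eq:H} and Lemma \ref{lem:local}, applied with a fixed $\delta$, there is a $B$-estimator of $H_x(\mu^*)-H_x(0)$ with $B$ universal. Accept with the coin of Lemma \ref{lem:coins}(a). The same calculation applies, with $a=\exp(-B)$.
\end{proof}

\subsection{Sample Size}

The next theorem is proved in Section \ref{app:cost}.

\begin{theorem}\label{thm:cost}
Under Assumption \ref{ass:bounded}, the procedure of Theorem \ref{thm:exact} has the following properties.
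\begin{enumerate}
\item[(a)] Fix $P$ satisfying Assumption \ref{ass:unique}. As $s\to0$,
\[
\E T_{k^*}\le\frac{\sigma_{k^*}^2+o(1)}{s^2},\qquad
\limsup_{s\to0}\frac{\E T_k}{\log(1/s)}\le\frac{C\log(2/\Delta_k)}{\Delta_k^2}\quad(k\ne k^*).
\]
\item[(b)] For every $s$ and every $P$ satisfying Assumption \ref{ass:unique},
\[
\E N\le C\log^3\Bigl(\frac{K}{s\Delta}\Bigr)\Bigl(\frac1{s^2}+\sum_{k\ne k^*}\frac1{\Delta_k(s+\Delta_k)}\Bigr).
\]
\item[(c)] For every $s$, every $P$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
N\le\frac{CK}{s^2\varepsilon^2}\log^4\Bigl(\frac K{s\varepsilon}\Bigr).
\]
\end{enumerate}
\end{theorem}

The MSE is $s^2(1+o(1))$. Part (a) therefore says that Algorithm 1 needs, to first order, the sample size that the CLT prescribes for the LSA estimator. It does so without knowing $\sigma_{k^*}^2$. Part (c) includes ties.

\subsection{Lower Bounds}

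Theorems \ref{thm:lower} and \ref{thm:onesided} are proved in Section \ref{app:lower}. Parts (a) and (b) below are versions of the classical bounds of Wolfowitz (1947) and Lai and Robbins (1985). Part (c) describes the additional cost of exactness.

\begin{theorem}\label{thm:lower}
Consider any procedure that is exact under Assumption \ref{ass:bounded}, with an error law $G$ of second moment $v\in(0,\infty)$. Fix $P$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:unique}, $\E T_{k^*}\ge\sigma_{k^*}^2/v$.
\item[(b)] Let $k\ne k^*$, and let $Q$ be a law on $[0,1]$ with mean $\mu^*+g$, where $g>0$ and $\KL(P_k\|Q)<\infty$. If $4v<g^2$, then
\[
\E T_k\cdot\KL(P_k\|Q)\ge\Bigl(1-\frac{4v}{g^2}\Bigr)\log\frac{g^2}{4v}-\log2 .
\]
If $G=N(0,v)$, the left side is at least $g^2/(2v)$.
\item[(c)] Let $k\ne k^*$ and $\sigma_k^2>0$. If $\Delta_k=0$, then $\E T_k=\infty$. If $0<\Delta_k\le\sigma_k^2/2$, then
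\[
\E T_k\ge\frac{3\sigma_k^2}{32\,\Delta_k(4\sqrt v+\Delta_k)} .
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the leading constant in Theorem \ref{thm:cost}(a) is optimal. A law $Q$ as in part (b) exists whenever $\mu^*<1$, and the logarithmic order for the other systems is then optimal too. Part (b) also explains why our error law is only asymptotically normal: an exactly normal error would require of order $1/v$ samples from every system. Part (c) matches the terms of the sum in Theorem \ref{thm:cost}(b), up to the logarithmic factor, when $\sigma_k^2$ is bounded below and $\Delta_k\le\sigma_k^2/2$.

One might hope to avoid the cost at ties by asking for only one exact confidence bound. This is not possible.

\begin{theorem}\label{thm:onesided}
Consider two Bernoulli systems with means in $(0,1)$. Suppose that a procedure satisfies $\P(M\le\mu^*)=\alpha$ for all such means, and that $\E N<\infty$ whenever the two means are equal. Then $\P(0<M<1)=0$ for all such means.
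\end{theorem}

\subsection{Other Parameters}

The existence of an exact procedure does not depend on the special form of the maximum. The following theorem is proved in Section \ref{app:general}. It makes no claim about expected cost.

\begin{theorem}\label{thm:general}
Let $\mathcal P$ be any family of $K$-tuples of distributions, and let $\theta:\mathcal P\to[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\delta>0$, some procedure satisfies $\P(|M-\theta(P)|\le\delta)\ge3/4$ for all $P\in\mathcal P$.
\item[(b)] For every $s\in(0,1/3]$, some procedure has $M-\theta(P)$ distributed as $s\xi_s$ for all $P\in\mathcal P$.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

For bounded outputs, a random sample size allows the CLT for the maximum mean to be replaced by an identity in distribution. With a unique best system, the expected sample size is unchanged to first order. The nondifferentiability of the maximum shows up in the expected sample size near ties, where no exact procedure can avoid it.

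We have not optimized the constants, and we make no claim that Algorithm 1 is practical as it stands. Finding a version with small constants remains open, as does removing the logarithmic gap between Theorems \ref{thm:cost}(b) and \ref{thm:lower}(c).

\appendix
\section{Appendix}

\subsection{Lemmas}

Expected costs of repeated calls are computed by Wald's identity, which holds for nonnegative costs even when their mean is infinite. The symbol $\delta_0$ denotes a small universal constant.

\begin{lemma}\label{lem:smooth}
Let $d\in\{1,2\}$, and suppose that independent copies of $Y\in[-1,1]^d$ can be generated. Let $\varphi$ be smooth, with all partial derivatives of orders $0,\ldots,5$ bounded by $B$ on $[-2,2]^d$. Then $\varphi(\E Y)$ has a $CB$-estimator that uses at most $C$ copies of $Y$ on average.
\end{lemma}

\begin{proof}
Multiply $\varphi$ by a fixed smooth cutoff that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Fourier inversion gives $\varphi(y)=\int\exp(\mathrm i\omega\cdot y)\hat\varphi(\omega)\,d\omega$ on $[-1,1]^d$, with $|\hat\varphi(\omega)|\le CB(1+|\omega|)^{-5}$. Draw $\omega$ from the density $q\propto(1+|\omega|)^{-5}$. Then draw $J$ from the Poisson law with mean $1+|\omega|^2$, and form
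\[
\Pi=\exp(1)\prod_{j=1}^J\frac{|\omega|^2+\mathrm i\,\omega\cdot Y^{(j)}}{|\omega|^2+1}.
\]
Since $(\omega\cdot Y^{(j)})^2\le2|\omega|^2$, each factor in the product has modulus at most $1$. The Poisson generating function gives $\E[\Pi\mid\omega]=\exp(\mathrm i\omega\cdot\E Y)$. Return the real part of $\Pi\hat\varphi(\omega)/q(\omega)$. Finally, $\E J=\int(1+|\omega|^2)q(\omega)\,d\omega\le C$ because $d\le2$.
\end{proof}

\begin{lemma}\label{lem:zoom}
Let $Y\in[-1,1]$ and $0<\delta\le1/2$. Using at most $C\delta^{-2}$ copies of $Y$ on average, one can generate a variable bounded by $C\delta$ whose mean is $\E Y$ whenever $|\E Y|\le\delta$.
\end{lemma}

\begin{proof}
Round the copies randomly to signs with mean $y=\E Y$. Add the signs until the sum reaches $\pm n$, where $n=\lceil1/\delta\rceil$. By the gambler's ruin formulas, this takes at most $n^2$ steps on average, and the sign of the final sum has mean $z=\tanh(n\artanh y)$. If $|y|\le\delta$, then $|z|\le\tanh2$ and $y=\tanh(n^{-1}\artanh z)$. As a function of $z$, the last expression has derivatives of orders $0,\ldots,5$ bounded by $C/n$ on $[-\tanh3,\tanh3]$. Multiply it by a fixed cutoff, equal to $1$ on $[-\tanh2,\tanh2]$ and supported inside the larger interval, and apply Lemma \ref{lem:smooth}.
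\end{proof}

The next lemma removes the failures of an estimator exactly, at the price of a bounded signed weight.

\begin{lemma}\label{lem:weights}
(a) Suppose that we can generate a random candidate $Z$, and can run a test that a given candidate $z$ passes with probability $p(z)$. Assume that $\P(p(Z)\ge3/4)\ge1/2$. Then we can generate $Z$ together with a weight $W$ such that
\[
|W|\le C,\qquad\E W=1,\qquad\E[W\mid Z]=0\ \text{ on }\{p(Z)\le1/2\}.
\]
The expected cost is at most $C$ times that of generating and testing one candidate.

(b) If $Z\in\R^d$ satisfies $\P(\|Z-y\|_\infty\le\delta)\ge3/4$, then such a weight exists with $\E[W\mid Z]=0$ on $\{\|Z-y\|_\infty>3\delta\}$. It uses at most $C$ copies of $Z$ on average.
\end{lemma}

\begin{proof}
(a) Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. Given $Z$, Lemma \ref{lem:smooth} yields a $C$-estimator $U$ of $\psi(p(Z))$. Its unconditional mean lies in $[1/2,1]$. Apply Lemma \ref{lem:smooth} again, to independent copies of $U/C$, each with its own candidate. Using a smooth function equal to $1/u$ on $[1/2,1]$, we obtain a $C$-estimator $V$ of $1/\E U$, independent of $(Z,U)$. Take $W=UV$.

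(b) Let $z$ pass if it is within $2\delta$ of a new copy of $Z$. Then $p(z)\ge3/4$ when $\|z-y\|_\infty\le\delta$, and $p(z)\le1/4$ when $\|z-y\|_\infty>3\delta$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\delta\le\delta_0$ and $s\le s_0$.
\begin{enumerate}
\item[(a)] The output $I$ of $\Select(\delta)$ satisfies $\P(\Delta_I>\delta)\le\delta^8/K$. On average, system $k\ne k^*$ is sampled at most $C\log(K/\delta)(\delta+\Delta_k)^{-2}$ times, and the total cost is at most $C\kappa(\delta)$.
\item[(b)] If $I'$ is the output of $\Select(\delta')$ with $\delta\le\delta'\le2\delta$, then $\delta^{-2}\log(1/\delta)\,\P(I\ne I')\le C\kappa(\delta)$.
\item[(c)] $\Check(k,\delta)$ fails with probability at most $\delta^{10}$ if $\Delta_k\le\delta$, and with probability at least $7/8$ if $\Delta_k>4\delta$. For $k=I$, its expected cost is at most $C\kappa(\delta)$.
\item[(d)] If $\Delta_k>0$, then $\Screen(k)$ clears $k$ with probability at most $1/8$. If $g=\mu_k-\mu_i>0$, the comparison with $i$ costs at most $Cg^{-2}\log(2/g)$ on average. For $s$ small in terms of $g$, it fails to dismiss $i$ with probability at most $\exp(-g^2/(8w^2))$. For $k=\Select(w/4)$, the expected cost of $\Screen(k)$ is at most $C\kappa(w)$.
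\end{enumerate}
\end{lemma}

\begin{proof}
For $K=1$ the subroutines take no samples. So let $K\ge2$, in which case $\kappa(\delta)\ge1/4$.

(a) There are at most $\delta^{-2}$ rounds. By Hoeffding's inequality, outside an event of probability $\delta^8/K$, every average in every round $j$ is within $2^{-j}$ of its mean. In that case $k^*$ is never discarded, and $\Delta_I\le\delta$. System $k$ is discarded no later than the first round with $4\cdot2^{-j}<\Delta_k$. Summing the round sizes gives the bound for system $k$, to which the exceptional event adds at most $C\delta^6\log(K/\delta)$. System $k^*$ is sampled only in rounds in which another system is sampled.

(b) If $\Delta>2\delta$, then $\P(I\ne I')\le C\delta^8$ by (a). Otherwise $\delta^{-2}\log(1/\delta)\le9\kappa(\delta)$.

(c) The average deviates from its mean by at least $\delta$ in a given direction with probability at most $\delta^{10}$. If $\Delta_k\le\delta$, this mean is at most $\delta$. If $\Delta_k>4\delta$, it exceeds $3\delta$ unless the inner selection fails. The cost bound follows from (a) and (b).

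(d) If $\mu_i\ge\mu_k$, Hoeffding's inequality bounds the probability of dismissing $i$ by $\sum_{t\ge1}(t+1)^{-8}<1/8$. If $g>0$ and $gt\ge8\sqrt{t\log(t+1)}$, then $i$ survives $t$ steps with probability at most $\exp(-g^2t/8)$. This proves the first three claims.

For the last claim, suppose that $\Delta_k\le w/4$. If $\Delta_i>w/2$, then $g\ge\Delta_i/2$. If $\Delta_i\le w/2$, use the limit $\lceil w^{-2}\rceil$. In both cases the comparison costs at most $C\log(1/w)(w+\Delta_i)^{-2}$ on average. A comparison with $i=k^*$ is charged to the term of $\kappa(w)$ with index $k$. The event $\Delta_k>w/4$ contributes at most $CKw^{-2}\cdot w^8/K$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\delta\le\delta_0$ and $z\in[0,1]$. There is a subroutine that stops almost surely and returns a value bounded by $C\delta$, whose mean is $\mu^*-z$ whenever $|\mu^*-z|\le\delta$. It first draws a \emph{level} $j\ge0$ with probability $2^{-j-1}$. Given $j$, its expected cost is at most $C\kappa(2^{-j}\delta)$, plus $C\delta^{-2}$ if $j=0$. In particular, its expected cost is at most $CR(\delta)$.
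\end{lemma}

\begin{proof}
Put $\varepsilon_j=2^{-j}\delta$. Apply Lemma \ref{lem:weights}(a) to the candidate $\Select(\varepsilon_j)$ and the test $\Check(\cdot,\varepsilon_j)$. By Lemma \ref{lem:select}, this gives a pair $(I_j,W_j)$ at expected cost $C\kappa(\varepsilon_j)$, with $\E[W_j\mid I_j]=0$ unless $\Delta_{I_j}\le4\varepsilon_j$. Hence $\theta_j=\E[W_j\mu_{I_j}]$ satisfies $|\theta_j-\mu^*|\le C\varepsilon_j$, and
\[
\mu^*-z=(\theta_0-z)+\sum_{j\ge1}(\theta_j-\theta_{j-1}).
\]

For $j\ge1$, generate $(I_j,W_j)$ and $(I_{j-1},W_{j-1})$ independently. Both weights have mean one, so
\[
\theta_j-\theta_{j-1}=\E\bigl[W_jW_{j-1}(\mu_{I_j}-\mu_{I_{j-1}})\bigr].
\]
Set $D_j=0$ if $I_j=I_{j-1}$. Otherwise obtain $D_j$ from Lemma \ref{lem:zoom}, applied to $X_{I_j}-X_{I_{j-1}}$ at scale $8\varepsilon_j$. Given the two indices, $D_j$ is independent of the weights. It can have the wrong mean only when $|\mu_{I_j}-\mu_{I_{j-1}}|>8\varepsilon_j$, and then the conditional mean of $W_jW_{j-1}$ is zero. So $W_jW_{j-1}D_j$ is a $C\varepsilon_j$-estimator of $\theta_j-\theta_{j-1}$. By Lemma \ref{lem:select}(b), its expected cost is at most $C\kappa(\varepsilon_j)$.

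For $j=0$, obtain $D_0$ from Lemma \ref{lem:zoom}, applied to $X_{I_0}-z$ at scale $5\delta$. If $|\mu^*-z|\le\delta$, then $W_0D_0$ has mean $\theta_0-z$ for the same reason. The subroutine draws $j$ and returns $2^{j+1}$ times the estimator of the $j$th term.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\delta\le\delta_0$. Let $\varphi$ be smooth on $[-2,2]^2$, with partial derivatives of order $j$ bounded by $B\delta^{-j}$ for $0\le j\le5$.
\begin{enumerate}
\item[(a)] If $Y\in[-1,1]^2$, then $\varphi(\E Y)$ has a $CB$-estimator that uses at most $C\delta^{-2}$ copies of $Y$ on average.
\item[(b)] For each $k$, $\varphi(\mu^*,\mu_k)$ has a $CB$-estimator. On average it uses at most $C$ calls of Lemma \ref{lem:max} at scale $\delta$ and $C(\delta^{-2}+\kappa(\delta))$ other samples. Its expected cost is thus at most $CR(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ denote $\E Y$ or $(\mu^*,\mu_k)$. Generate $Z$ with $\P(\|Z-y\|_\infty\le\delta/3)\ge3/4$, using averages of $C\delta^{-2}$ samples. For the coordinate $\mu^*$, average the system returned by $\Select(\delta/6)$. Lemma \ref{lem:weights}(b) supplies a weight $W$ whose conditional mean vanishes unless $\|Z-y\|_\infty\le\delta$.

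Given $Z=z$, we can generate a vector $V$ with $\|V\|_\infty\le C_1\delta$ whose mean is $y-z$ whenever $\|z-y\|_\infty\le\delta$. For the coordinate $\mu^*$, use Lemma \ref{lem:max}. For an ordinary mean, apply Lemma \ref{lem:zoom} to half the difference between the sample and the coordinate of $z$, and double the result. The constant $C_1$ is universal, so we may assume $2C_1\delta_0\le1$.

Apply Lemma \ref{lem:smooth} to $V/(C_1\delta)$ and the function $u\mapsto\varphi(z+C_1\delta u)$. The output $U$ is bounded by $CB$, and its conditional mean is $\varphi(y)$ whenever $\|z-y\|_\infty\le\delta$. Given $Z$, it is independent of $W$. Therefore $\E[WU]=\varphi(y)\E W=\varphi(y)$.
\end{proof}

\begin{lemma}\label{lem:coins}
Suppose that $y$ has a $B$-estimator.
\begin{enumerate}
\item[(a)] A coin with success probability $\exp(y-B)$ can be simulated with $2B$ calls of the estimator on average.
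\item[(b)] Let $B\ge1$. Suppose that an alarm rings with probability $\gamma$, and that $\gamma\ge1/2$ or $y=0$. Then a coin with success probability $(1-\gamma/2)^n\exp(y)$ can be simulated, where $n=\lceil CB\rceil$. On average it uses at most $Cn$ runs of the alarm and $Cn\gamma$ calls of the estimator.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Make a Poisson number of calls, with mean $2B$. Keep each value $Y$ with probability $(1+Y/B)/2$, and succeed if all are kept. The number not kept is Poisson with mean $B-y$.

(b) Perform $n$ independent steps, and succeed if all succeed. A step runs the alarm and succeeds at once if it does not ring. If it rings, use Lemma \ref{lem:smooth} to generate two independent variables. The first, $U$, is a $(C_2B/n)$-estimator of $\exp(y/n)-1$. The second, $V$, is bounded by $C_2$, uses new runs of the alarm, and has mean $1/\gamma-1/2$ whenever $\gamma\ge1/2$. Here $C_2\ge1$ is universal for $n\ge B$. Take $n=\lceil2C_2^2B\rceil$, so that $|UV|\le1/2$, and let the step succeed with probability $1/2+UV$.

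If $\gamma\ge1/2$, a step succeeds with probability
\[
1-\gamma+\gamma\Bigl[\frac12+\bigl(\exp(y/n)-1\bigr)\Bigl(\frac1\gamma-\frac12\Bigr)\Bigr]=\Bigl(1-\frac\gamma2\Bigr)\exp(y/n).
\]
If $y=0$, then $\E U=0$, and the probability is $1-\gamma/2$ for every $\gamma$.
\end{proof}

Call the pilot \emph{good} if $|c-\mu_k|\le s^{9/10}$ and $|\hat v-\sigma_k^2-\eta^2|\le s^{9/10}$. Hoeffding's inequality for the first two empirical moments shows that it is bad with probability at most $4\exp(-s^{-1/10}/5)$. For any pilot, an excursion uses at most $\ell^2/\lambda^2\le\ell^2/s$ samples.

\begin{lemma}\label{lem:excursion}
Let $s\le s_0$. Given a good pilot, $\max(|b|,|e|)\le Cs^{2/5}$, and the proposal uses at most $(\sigma_k^2+o(1))s^{-2}$ samples on average. The term $o(1)$ tends to zero with $s$, uniformly in $P$ and the good pilot. Given any pilot, the proposal uses at most $s^{-3}$ samples on average.
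\end{lemma}

\begin{proof}
Suppose that the pilot is good, and put $d=\mu_k-c$. Since $\lambda\ge\sqrt s$, we have $A|d|\le\hat vs^{2/5}$. Since $\hat v\ge\eta^2$, we also have $1/A=O(s^{2/5})$. While $|S_t|\le A$, the conditional mean of $S_{t+1}^2-S_t^2$ is
\begin{equation}\label{eq:drift}
\sigma_k^2+\eta^2+d^2+2dS_t=\hat v\bigl(1+O(s^{2/5})\bigr).
\end{equation}
By optional stopping, the mean exit time of the uncapped walk is at most $2A^2/\hat v=2m$ from any starting point in the interval. So in each block of $\lceil4m\rceil$ steps it exits with conditional probability at least $1/2$. The probability that it has not exited by the cap is therefore at most $2^{-\lfloor\ell^2/6\rfloor}\le s$.

Hence $\E S_\tau^2=A^2(1+O(s^{2/5}))$, and \eqref{eq:drift} gives $\E\tau=m(1+O(s^{2/5}))$. This bounds $e$. It also bounds $b=(d/\lambda)\E\tau/m$.

The number of excursions in the proposal is the larger of two negative binomial variables with means $2r/(1\pm b)$. For a good pilot their standard deviations are $O(\sqrt r)$, so the larger has mean $2r(1+o(1))$. By Wald's identity, the expected cost is $2rm(1+o(1))=\hat vs^{-2}(1+o(1))$, and $\hat v=\sigma_k^2+o(1)$. For an arbitrary pilot, $|b|\le1-1/A$ gives at most $4rA=O(s^{-3/2})$ excursions on average.
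\end{proof}

\subsection{Proof of Proposition \ref{prop:pieces}}\label{app:pieces}

\textbf{The terms $y_1$ and $y_2$.} Consider $H_x(u)-H_x(u')$ multiplied by $\rho((u-u')/2w)$ or by $1-\rho((u-u')/2w)$. By \eqref{eq:H}, the difference is at most $C$ in absolute value when $|u-u'|\le2w$, and at most $C\ell$ on $[-2,2]^2$. So the two functions satisfy the hypothesis of Lemma \ref{lem:local} with $\delta=w$, and with $B=C$ and $B=C\ell$ respectively. Apply part (b) of that lemma.

\medskip\noindent\textbf{The term $y_4$.} Regard $(b,e)$ as variables, and put
\[
u_1=c+\frac{\lambda b}{1+\ell^2e},\qquad u_2=c+\lambda\artanh b .
\]
By \eqref{eq:wald}, $y_4(x)$ is the value at the true $(b,e)$ of
\[
\varphi(b,e)=\rho(b/\beta)\rho(e/\beta)\cdot\frac{u_1-u_2}{w}\cdot\int_0^1wH_x'\bigl(u_2+t(u_1-u_2)\bigr)\,dt ,
\]
extended by zero outside the square $[-\beta,\beta]^2$. Let $\delta=w/\lambda\le\eta\sqrt s$. For small $s$ we have $\ell^2\beta\le1/2$ and $\ell^2\delta\le\beta$.

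On the square, the first derivatives of $u_1$ and $u_2$ are $O(\lambda)$. Their derivatives of order $j\ge2$ are $O(\lambda\ell^{2j-2})$. Moreover, $u_1-u_2=O(\lambda\ell^2\beta^2)$, and its first derivatives are $O(\lambda\ell^2\beta)$.

Now differentiate with respect to $(b/\delta,e/\delta)$. The derivatives of $u_1/w$ and $u_2/w$ of orders $1,\ldots,5$ are bounded by $C$. By \eqref{eq:H}, the integral and its derivatives up to order $5$ are then bounded by $C$. The same holds for the cutoff, since $\delta\le\beta$. The middle factor and its derivatives up to order $5$ are bounded by
\[
C\lambda\ell^2\beta^2/w\le Cs^{1/6}\ell^3 .
\]
Lemma \ref{lem:local}(a) gives the required estimator. Its expected cost is at most $C\delta^{-2}\ell^2/\lambda^2=C\ell^4s^{-2}$.

\medskip\noindent\textbf{The term $y_3$.} Multiply $1/(1-b^2)$ by a smooth cutoff at scale $1/A$ that equals $1$ for $|b|\le1-1/A$ and $0$ for $|b|\ge1-1/(2A)$. Integrating from zero gives a smooth function $h$ on $\R$ that agrees with $\artanh$ for $|b|\le1-1/A$. It satisfies $|h|\le\log(4A)$ and $|h^{(j)}|\le CA^j$ for $1\le j\le5$.

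We have $\lambda A\le1$, $A\le1/w$ and $\lambda\log(4A)\le1$. By \eqref{eq:H}, the function
\[
(u,b)\mapsto H_x(u)-H_x(c+\lambda h(b))
\]
satisfies the hypothesis of Lemma \ref{lem:local} with $\delta=w$ and $B=C\ell$. Apply part (a) to the vector $(X_k,Y_1)$. This gives a $C\ell$-estimator of $y_3+y_4$, with expected cost at most $Cw^{-2}\ell^2/s=C\ell^4s^{-3}$. Subtract the estimator of $y_4$.

\medskip\noindent\textbf{The alarms.} If $y_1$ is not identically zero, then $\Delta_k>0$, and $\gamma_1\ge7/8$ by Lemma \ref{lem:select}(d). If $y_2$ is not identically zero, then $\Delta_k>w$, and $\gamma_2\ge(7/8)^2$ by Lemma \ref{lem:select}(c) and (d). If $y_3$ is not identically zero, then $\max(|b|,|e|)>\beta/2$. By Hoeffding's inequality, both averages in alarm 3 are within $\beta/8$ of their means, except with probability at most
\begin{equation}\label{eq:alarm3}
4\exp(-s^{-1/12}/128).
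\end{equation}
Hence $\gamma_3\ge1/2$. \qed

\subsection{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Let $s\le s_0$. By Wald's identity, each expected sample count equals its expectation in one attempt divided by $\E a$, with $a$ as in \eqref{eq:a}. We divide the work in an attempt into two parts.

\medskip\noindent\textbf{The pilot, the proposal, and coins 3 and 4.} These sample only the selected system $k$. The pilot costs $o(s^{-2})$. By Proposition \ref{prop:pieces} and Lemma \ref{lem:coins}, coin 4 costs at most $CB_4\ell^4s^{-2}=o(s^{-2})$ on average. Coin 3 costs at most
\[
C\ell\bigl(\ell^2s^{-7/4}+\gamma_3\ell^4s^{-3}\bigr).
\]
For a good pilot, $\max(|b|,|e|)\le\beta/8$ by Lemma \ref{lem:excursion}, so $\gamma_3$ is at most \eqref{eq:alarm3}. Both this bound and the probability of a bad pilot decay faster than any power of $s$. With Lemma \ref{lem:excursion}, this part therefore costs at most
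\begin{equation}\label{eq:single}
(\sigma_k^2+o(1))s^{-2}
\end{equation}
on average, given $k$, uniformly in $P$ and $k$. For a good pilot we also have $\exp(-B_4)(1-\gamma_3/2)^{n_3}=1-o(1)$ uniformly.

\medskip\noindent\textbf{The selection, and coins 1 and 2.} By Lemma \ref{lem:select}, the selection and one run of alarm 1 or 2 each cost at most $C\kappa(w)$, after averaging over $k$. If $\Delta_k\le w/4$, then $\gamma_2\le(w/4)^{10}$. Hence $\E\gamma_2\le w^8$. The expected number of calls of the estimators of $y_1$ and $y_2$ is at most $C(\E\gamma_1+\ell\,\E\gamma_2)\le C$. This part therefore costs at most $C(\ell\kappa(w)+R(w))$.

With probability $1-o(1)$, the pilot is good and $\Delta_k\le w/4$. On this event $a\ge2^{-n_1}(1-o(1))$. So $\E a\ge1/C$ for every $P$, and
\begin{equation}\label{eq:total}
\E N\le C\bigl(\ell\kappa(w)+R(w)\bigr).
\end{equation}

\medskip\noindent\textbf{Part (a).} Fix $P$ with $\Delta>0$, and let $s\to0$. Then $\kappa(w)=O(\ell)$ and $R(w)=O(w^{-2})$. The event $k\ne k^*$ has probability at most $w^8$. Given any $k$, the expected cost of an attempt is $O(s^{-3})$, so this event contributes $o(1)$.

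Given $k=k^*$, Lemma \ref{lem:select}(d) shows that a screen fails to clear $k$ with probability at most $K\exp(-\Delta^2/(8w^2))$. So the checks and the estimators of $y_1$ and $y_2$ contribute $o(1)$, and $\E a\to1$. What remains is \eqref{eq:single}, one selection, and at most $C\ell$ screens on average. The selection and the screens sample system $i\ne k^*$ at most
\[
C\Delta_i^{-2}\bigl(\log(K/w)+\ell\log(2/\Delta_i)\bigr)
\]
times on average, and they sample $k^*$ only $O(\ell)$ times on average. This proves (a).

\medskip\noindent\textbf{Part (b).} Let $L=\log(K/(s\Delta))$. For $k\ne k^*$,
\[
\sum_{j\ge0}2^{-j}\,\frac{\log(2^jK/w)}{(2^{-j}w+\Delta_k)^2}\le\frac{CL}{\Delta_k(w+\Delta_k)}.
\]
To see this, split the sum where $2^{-j}w$ falls below $\Delta_k$. Bound the denominator below by $4^{-j}w^2$ before that point and by $\Delta_k^2$ after it, and sum the two series. Also $(w+\Delta_k)^2\ge\Delta_k(w+\Delta_k)$, $w+\Delta_k\ge(s+\Delta_k)/\ell$, and $w^{-2}=\ell^2s^{-2}$. Substituting in \eqref{eq:total} gives (b).

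\medskip\noindent\textbf{Part (c).} The whole algorithm calls Lemma \ref{lem:max} at most $C$ times on average. So the probability that some call draws a level above $J$ is at most $C2^{-J}$. Let $N_J$ count all samples except those taken within such calls. The derivation of \eqref{eq:total} gives
\[
\E N_J\le C\Bigl(\ell\kappa(w)+w^{-2}+\sum_{j\le J}2^{-j}\kappa(2^{-j}w)\Bigr)\le CK2^Js^{-2}\log^4(2^JK/s).
\]
Choose the least $J$ with $C2^{-J}\le\varepsilon/2$, and apply Markov's inequality to $N_J$.

Finally, for $s>s_0$ the procedure makes at most $C$ calls of Lemma \ref{lem:local}(b) on average, at a fixed scale. The same calculations give (b) and (c) with a larger universal constant. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:onesided}}\label{app:lower}

Suppose that $P'$ differs from $P$ only in system $k$. The chain rule and data processing for relative entropy give the standard inequality
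\begin{equation}\label{eq:kl}
\KL\bigl(\text{law of $M$ under $P$}\,\big\|\,\text{law of $M$ under $P'$}\bigr)\le\E T_k\cdot\KL(P_k\|P_k');
\end{equation}
see Kaufmann et al.\ (2016). For $\sigma_k^2>0$ and $|d|\le\sigma_k^2$, let $P^d$ be obtained from $P$ by giving system $k$ the density $1+d(x-\mu_k)/\sigma_k^2$ with respect to $P_k$. This changes its mean to $\mu_k+d$.

\medskip\noindent\textbf{Theorem \ref{thm:lower}(a).} Take $k=k^*$, and assume $\sigma_k^2>0$ and $\E T_k<\infty$. Let $Z$ have law $G$. For small $d$, the variable $M-\mu^*(P)$ has the law of $Z$ under $P$ and of $Z+d$ under $P^d$. Put $\varphi(z)=(t/v)\sin(z/t)$. By the variational formula for relative entropy, the left side of \eqref{eq:kl} is at least
\[
-d\,\E\varphi(Z)-\log\E\exp(-d\varphi(Z+d))=d^2\Bigl(\E\varphi'(Z)-\tfrac12\Var\,\varphi(Z)\Bigr)+o(d^2).
\]
We have $\Var\,\varphi(Z)\le1/v$, and $\E\varphi'(Z)\to1/v$ as $t\to\infty$. Also $\KL(P_k\|P_k^d)=d^2/(2\sigma_k^2)+o(d^2)$. Divide by $d^2$, let $d\to0$, and then let $t\to\infty$.

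\medskip\noindent\textbf{Theorem \ref{thm:lower}(b).} Take $P_k'=Q$. By Chebyshev's inequality, the event $\{M\le\mu^*+g/2\}$ has probability $p\ge1-4v/g^2$ under $P$, and probability $p'\le4v/g^2$ under $P'$. The left side of \eqref{eq:kl} is at least $p\log(1/p')-\log2$. If $G=N(0,v)$, it equals $g^2/(2v)$.

\medskip\noindent\textbf{Theorem \ref{thm:lower}(c).} Put $z_i=d(X_{k,i}-\mu_k)/\sigma_k^2\in[-1,1]$. The likelihood ratios of $P^{\pm d}$ to $P$ at the stopping time are $L_\pm=\prod_{i\le T_k}(1\pm z_i)$. Since $0\le L_+L_-\le1$,
\[
L_++L_-\ge2\sqrt{L_+L_-}\ge2L_+L_-\ge2-2\sum_{i\le T_k}z_i^2 .
\]
Integrate over an event $\{M\le t\}$ and use Wald's identity. This gives
\begin{equation}\label{eq:second}
P^{d}(M\le t)+P^{-d}(M\le t)\ge2P(M\le t)-\frac{2d^2}{\sigma_k^2}\E T_k .
\end{equation}

Let $\Delta_k<d\le\sigma_k^2$ and $h=d-\Delta_k$. The maximum mean is $\mu^*$ under $P^{-d}$, and $\mu^*+h$ under $P^d$. With $t=\mu^*+y$, exactness turns \eqref{eq:second} into
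\[
G\bigl((y-h,y]\bigr)\le2d^2\,\E T_k/\sigma_k^2\qquad\text{for all }y.
\]
The interval $[-2\sqrt v,2\sqrt v]$ has $G$-mass at least $3/4$. It is covered by at most $4\sqrt v/h+1$ intervals of the form $(y-h,y]$. Hence
\[
\E T_k\ge\frac{3\sigma_k^2\,h}{8d^2(4\sqrt v+h)}.
\]
Take $d=2\Delta_k$ if $\Delta_k>0$, and let $d\to0$ if $\Delta_k=0$. \qed

\medskip\noindent\textbf{Theorem \ref{thm:onesided}.} Write $P_{t,t'}$ for the law under means $(t,t')$, and fix $t\in(0,1)$. Inequality \eqref{eq:second} holds for any procedure. Apply it at $P_{t,t}$ with $k=2$. Since $P_{t,t-d}(M\le t)=P_{t,t}(M\le t)=\alpha$, we obtain $P_{t,t+d}(M\le t)\ge\alpha-O(d^2)$ as $d\downarrow0$. But $P_{t,t+d}(M\le t+d)=\alpha$, so
\[
P_{t,t+d}(t<M\le t+d)=O(d^2).
\]

Fix $n$, and let $\Phi(t)=P_{1/2,1/2}(M\le t,\ N\le n)$. On $\{N\le n\}$, likelihood ratios between means in a compact subset of $(0,1)^2$ are bounded. Thus $\Phi(t+d)-\Phi(t)=O(d^2)$, and $\Phi$ has right derivative zero throughout $(0,1)$.

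The procedure stops almost surely, so by Scheff\'e's lemma the law of $M$ is continuous in the means in total variation. Hence
\[
P_{t,t}(M<t)=\lim_{d\downarrow0}P_{t-d,t-d}(M\le t-d)=\alpha=P_{t,t}(M\le t).
\]
So $P_{t,t}(M=t)=0$, and $\Phi$ is continuous at $t$. A continuous function with right derivative zero everywhere on an interval is constant. Therefore $\{0<M<1,\ N\le n\}$ is null under $P_{1/2,1/2}$, and hence under all means in $(0,1)^2$. Let $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Chebyshev's inequality shows that (b) implies (a). Assume (a), and let $Z_j$ be the estimate for $\delta=2^{-j}$, projected onto $[0,1]$. Lemma \ref{lem:weights}(b) gives a weight $W_j$ with $\E[W_j\mid Z_j]=0$ unless $|Z_j-\theta|\le3\cdot2^{-j}$. So $\theta_j=\E[W_jZ_j]$ converges to $\theta$. For independent pairs,
\[
\theta_j-\theta_{j-1}=\E\Bigl[W_jW_{j-1}(Z_j-Z_{j-1})\,\mathbf 1\{|Z_j-Z_{j-1}|\le9\cdot2^{-j}\}\Bigr].
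\]
The variable in brackets is bounded by $C2^{-j}$. Drawing a level as in Lemma \ref{lem:max}, with $W_0Z_0$ at level zero, gives a $C$-estimator of $\theta$.

By Lemma \ref{lem:smooth} and \eqref{eq:H}, $H_x(\theta)-H_x(0)$ then has a $B$-estimator, where $B$ depends only on $s$. Propose $x$ from $f$, and accept it with the coin of Lemma \ref{lem:coins}(a). The acceptance probability is $\exp(-B)f(x-\theta)/f(x)$, so the first accepted value has density $f(x-\theta)$. \qed

\section*{References}
\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bahadur, R. R., L. J. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. {\it Annals of Mathematical Statistics}, {\bf 27}, 1115--1122.
\item Beskos, A., O. Papaspiliopoulos, G. O. Roberts, P. Fearnhead. 2006. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. {\it Journal of the Royal Statistical Society Series B}, {\bf 68}, 333--382.
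\item Blanchet, J., P. W. Glynn. 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. {\it Proceedings of the Winter Simulation Conference}, 3656--3667.
\item Blumenthal, S., A. Cohen. 1968. Estimation of the larger of two normal means. {\it Journal of the American Statistical Association}, {\bf 63}, 861--876.
\item Chen, H. J., E. J. Dudewicz. 1976. Procedures for fixed-width interval estimation of the largest normal mean. {\it Journal of the American Statistical Association}, {\bf 71}, 752--756.
\item Dughmi, S., J. D. Hartline, R. Kleinberg, R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. {\it ACM Symposium on Theory of Computing}, 158--169.
\item Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. {\it Journal of Machine Learning Research}, {\bf 7}, 1079--1105.
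\item Hirano, K., J. R. Porter. 2012. Impossibility results for nondifferentiable functionals. {\it Econometrica}, {\bf 80}, 1769--1790.
\item Huber, M. 2017. A Bernoulli mean estimate with known relative error distribution. {\it Random Structures \& Algorithms}, {\bf 50}, 173--182.
\item Kaufmann, E., O. Capp\'e, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. {\it Journal of Machine Learning Research}, {\bf 17(1)}, 1--42.
\item Kaufmann, E., W. M. Koolen. 2021. Mixture martingales revisited with applications to sequential tests and confidence intervals. {\it Journal of Machine Learning Research}, {\bf 22(246)}, 1--44.
\item Keane, M. S., G. L. O'Brien. 1994. A Bernoulli factory. {\it ACM Transactions on Modeling and Computer Simulation}, {\bf 4}, 213--219.
\item Lai, T. L., H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. {\it Advances in Applied Mathematics}, {\bf 6}, 4--22.
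\item Lesnevski, V., B. L. Nelson, J. Staum. 2007. Simulation of coherent risk measures based on generalized scenarios. {\it Management Science}, {\bf 53}, 1756--1769.
\item Nacu, \c{S}., Y. Peres. 2005. Fast simulation of new coins from old. {\it Annals of Applied Probability}, {\bf 15}, 93--115.
\item Nguyen, T. N., J. Barrett, K.-S. Jun. 2025. HAVER: Instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. {\it Proceedings of Machine Learning Research}, {\bf 258}. arXiv:2411.00405.
\item Osogami, T., J. Honda, J. Komiyama. 2025. Optimal estimation of the best mean in multi-armed bandits. {\it Advances in Neural Information Processing Systems}.
\item Rhee, C.-H., P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. {\it Operations Research}, {\bf 63}, 1026--1043.
\item Romano, J. P., M. Wolf. 2000. Finite sample nonparametric inference and large sample efficiency. {\it Annals of Statistics}, {\bf 28}, 756--778.
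\item Stein, C. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. {\it Annals of Mathematical Statistics}, {\bf 16}, 243--258.
\item van Hasselt, H. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.
\item Wang, L., Y. Chen, J. Lu. 2026. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
\item Wolfowitz, J. 1947. The efficiency of sequential estimates and Wald's equation for sequential processes. {\it Annals of Mathematical Statistics}, {\bf 18}, 215--230.
\item Zhang, K., G. Liu, W. Shi. 2024. An upper confidence bound approach to estimating the maximum mean. arXiv:2408.04179.
\item Zhou, Z., G. Wang, J. H. Blanchet, P. W. Glynn. 2023. Unbiased optimal stopping via the MUSE. {\it Stochastic Processes and their Applications}, {\bf 166}, 104088.
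\end{list}

\end{document}
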